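# The Batchelor exponent for mean palinstrophy in periodic two-dimensional flows with Gaussian initial conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the unforced Navier–Stokes and Euler equations on the square two-dimensional torus, with initial vorticity drawn from a Gaussian ensemble that does not depend on the viscosity $\nu$. Every Fourier mode is excited, with amplitudes that lie between two stretched exponentials or follow a sufficiently steep power law. Let $R=\min\{\kappa^2,\nu^{-1}\}$. We prove that the mean palinstrophy at wavenumbers up to $\kappa$ never exceeds a constant times $R$, and that its time average over $[0,R^\eta]$ is at least $R^{1-2\eta}$ for each $\eta\in(0,1)$ and all large $R$. Thus, up to factors smaller than any power, the peak of the mean enstrophy dissipation rate is independent of viscosity, and the cumulative form of the $k^{-3}$ energy spectrum is attained. The upper bound comes from an auxiliary function. The lower bound comes from extreme events in which two neutral waves on a stable shear flow stir their critical layer chaotically. These events are rare, but their probability exceeds every negative power of $R$. The results concern ensemble means rather than typical realizations, and they do not determine logarithmic corrections.

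## 1 Introduction

The classical theory of decaying two-dimensional turbulence makes predictions about a fixed ensemble of initial conditions as the viscosity $\nu$ tends to zero. Batchelor [5] proposed that the mean palinstrophy, which is half the mean square of the vorticity gradient, grows until it is of order $\nu^{-1}$. Enstrophy is then dissipated at a rate independent of $\nu$. The accompanying energy spectrum, found also by Kraichnan [19] for forced flows, is proportional to $k^{-3}$ up to wavenumbers of order $\nu^{-1/2}$. Other models give the steeper spectra $k^{-4}$ [22] and $k^{-11/3}$ [16]. Later work retains Batchelor's exponents but adds logarithmic corrections [12, 23].

Rigorous results mostly limit the cascade from above. When the initial enstrophy is finite, the amount dissipated in a fixed time vanishes with $\nu$ [14, 20], and quantitative estimates are available [8]. In the other direction, Jeong and Yoneda [18] constructed flows whose dissipation over a fixed time exceeds $\nu$ by a logarithmic factor, and larger values have been found by numerical optimization [21]. A cumulative Batchelor spectrum has been proved for passive scalars in stochastically forced flows at fixed Reynolds number [7]. That argument does not apply to decaying turbulence, where nothing maintains the stirring and the transported quantity itself determines the velocity.

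A separate line of work asks how large the palinstrophy can become among all flows with given initial norms [3, 4]. Fantuzzi and Goluskin [15] recognized the estimate of [4] as an instance of a general method, in which an *auxiliary function* dominates the observable and does not increase along trajectories. Such a function bounds each trajectory in terms of its initial state, so the bound can also be averaged over an ensemble. Whether the averaged bound is sharp depends on how many initial conditions lead to extreme events. One extreme trajectory, however accurately it saturates the worst-case bound, says nothing about the mean.

Here we show that there are enough extreme events to give Batchelor's exponents. The result holds on the square torus, for Gaussian ensembles in which all modes are excited and whose spectra satisfy one of the two decay conditions in section 2.1. It covers the inertial range, the dissipation scale and the inviscid equations in a single estimate. The estimate is for time averages, and it is sharp up to factors that grow more slowly than any power.

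The main difficulty is to keep the probability of the extreme events large. Reaching the viscous scale takes a number of stretching events proportional to $\log(1/\nu)$. If each had to be encoded separately in the initial condition, at a fixed cost in probability, a power of $\nu$ would be lost. We instead construct a stable shear flow that carries two undamped waves with almost equal speeds. These two waves stir their critical layer for the whole time, so few Fourier coefficients need to be prescribed. The vorticity in the layer is nearly constant, which prevents the stirring from destroying the waves.

Several ingredients are classical. Chaotic advection by two neutral modes of a jet was studied as a kinematic model in [11]. We justify such a model within the full equations using a regularized version of Arnold's quadratic form [2]. Particle paths are analyzed with the separatrix map of [9, 24], in a regime where its horseshoe has dimension close to two; see [17] for such horseshoes in other area-preserving maps. Stretching is converted into palinstrophy by a fluctuation–dissipation identity [13] and a commutator estimate of the type used in [10].

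Section 2 states the bounds, proves the upper one, and reduces the lower one to a deterministic theorem. Section 3 introduces the waves and shows that they persist. Section 4 analyzes the particle paths, and section 5 completes the proof. Section 6 lists what remains open. Two lemmas about ordinary differential equations are proved in the appendices.

## 2 Bounds on mean palinstrophy

Let $z=(x,y)\in\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, and let the mean-zero vorticity $\omega$ solve

$$
\partial_t\omega+u\cdot\nabla\omega=\nu\Delta\omega,\qquad u=K\omega:=(\partial_y,-\partial_x)(-\Delta)^{-1}\omega,\qquad \omega(0)=\omega_0, \tag{2.1}
$$

with $0\le\nu\le1$. Each $\omega_0\in C^3$ gives a unique global classical solution, and the $L^p$ norms of $\omega$ do not increase. Integrals over $\mathbb T^2$ are normalized by its area. For $1\le\kappa\le\infty$ define

$$
\Phi_\kappa(\omega):=\tfrac12\sum_{|k|\le\kappa}|k|^2|\hat\omega_k|^2 .
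$$

The total palinstrophy is $\Phi:=\Phi_\infty=\frac12\|\nabla\omega\|_2^2$. Positive constants $c$ and $C$ may change between occurrences, but they never depend on $\kappa$ or $\nu$.

### 2.1 Gaussian ensembles

Consider random initial conditions

$$
\omega_0(z)=\sum_{k\in\mathbb Z^2\setminus\{0\}}s_k\,\zeta_k\,{\rm e}^{ik\cdot z}, \tag{2.2}
$$

where $s_{-k}=s_k>0$, and the $\zeta_k$ are standard complex Gaussian variables that are independent apart from the relation $\zeta_{-k}=\overline{\zeta_k}$. We assume that, for some $A\ge1$ and all $k$, one of the following holds:

- **(G.1)** $A^{-1}\exp(-|k|^\beta)\le s_k\le A\exp(-|k|^\alpha)$ for some $0<\alpha\le\beta$;
- **(G.2)** $A^{-1}|k|^{-\alpha}\le s_k\le A|k|^{-\alpha}$ for some $\alpha\ge40$.

Condition (G.1) includes energy spectra of the form $k^a\exp(-k^2/k_0^2)$, which are common in simulations. Isotropy is not required.

**Theorem 2.1.** *Let $\omega$ solve (2.1) with the initial condition (2.2), where (G.1) or (G.2) holds. Let $0\le\nu\le1$ and $1\le\kappa\le\infty$ be such that $R:=\min\{\kappa^2,\nu^{-1}\}$ is finite. Then*

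$$
\mathbb E\,\sup_{t\ge0}\Phi_\kappa[\omega(t)]\le CR, \tag{2.3}
$$

*where $C$ depends only on the ensemble. For each $\eta\in(0,1)$ there exists $R_0$, depending only on $\eta$ and the ensemble, such that*

$$
\mathbb E\int_0^{R^\eta}\Phi_\kappa[\omega(t)]\,{\rm d}t\ge R^{1-\eta}\qquad\text{whenever }R\ge R_0. \tag{2.4}
$$

*For such $R$, the integral in (2.4) is itself at least $R^{1-\eta}$ with probability at least $\exp[-(\log R)^{0.99}]$.*

The next two examples relate these bounds to the predictions described in the introduction.

**Example 2.1.** The mean enstrophy dissipation rate is $2\nu\,\mathbb E\Phi$. Taking $\kappa=\infty$ in Theorem 2.1 gives, for small $\nu>0$,

$$
\nu^{2\eta}\le\sup_{0\le t\le\nu^{-\eta}}2\nu\,\mathbb E\,\Phi[\omega(t)]\le C .
$$

The peak rate therefore has scaling exponent zero in $\nu$, as Batchelor proposed. ◁

**Example 2.2.** An energy spectrum $k^{-p}$ with $p<5$ corresponds to $\mathbb E\Phi_\kappa\sim\kappa^{5-p}$. In the inertial range $\nu\kappa^2\le1$, Theorem 2.1 places the time average of $\mathbb E\Phi_\kappa$ over $[0,\kappa^{2\eta}]$ between $\kappa^{2-4\eta}$ and $C\kappa^2$ for large $\kappa$. This selects $p=3$. Indeed, if $p>3$, then taking $\eta$ small shows that no estimate

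$$
\mathbb E\,\Phi_\kappa[\omega(t)]\le C(1+t)^N\kappa^{5-p}
$$

can hold for all $t$ along a sequence with $\kappa\to\infty$ and $\nu\kappa^2\le1$, whatever the value of $N$.

The case $\nu=0$ is included. Since $\Phi_\kappa\le\kappa^{2-2s}\|\omega\|_{H^s}^2$ for $0<s\le1$, it follows that for the Euler equations $\mathbb E\|\omega(t)\|_{H^s}^2$ is not bounded by a polynomial in $t$ for any $s>0$. ◁

### 2.2 Upper bound using an auxiliary function

The following argument is an $L^4$ variant of an estimate of Tran and Dritschel [23], written in the framework of [15]. Let $\nu>0$, and let $C_4$ be a constant such that $\|\nabla u\|_4\le C_4\|\omega\|_4$. Integration by parts gives

$$
\frac{{\rm d}\Phi}{{\rm d}t}=\int\omega\,\partial_iu_j\,\partial_i\partial_j\omega-\nu\|\Delta\omega\|_2^2\le C_4\|\omega\|_4^2\|\Delta\omega\|_2-\nu\|\Delta\omega\|_2^2\le\frac{C_4^2}{4\nu}\|\omega\|_4^4 .
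$$

Moreover $\frac{\rm d}{{\rm d}t}\|\omega\|_2^2=-4\nu\Phi$, and $\|\omega\|_4$ does not increase. Hence

$$
V(\omega):=\left[\Phi(\omega)^2+\frac{C_4^2}{8\nu^2}\,\|\omega\|_2^2\,\|\omega\|_4^4\right]^{1/2}
$$

does not increase along trajectories. Since $V\ge\Phi$,

$$
\sup_{t\ge0}\Phi[\omega(t)]\le V(\omega_0)\le\Phi(\omega_0)+C\nu^{-1}\|\omega_0\|_2\|\omega_0\|_4^2. \tag{2.5}
$$

For every $\nu\ge0$ we also have $\Phi_\kappa[\omega(t)]\le\frac12\kappa^2\|\omega_0\|_2^2$. Taking expectations of these two bounds proves (2.3).

### 2.3 Lower bound using extreme events

The lower bound rests on a deterministic result, whose proof occupies sections 3–5. It provides balls of extreme initial conditions with uniformly smooth centers and with radii that are only logarithmically small.

**Theorem 2.2.** *For each $\eta\in(0,1)$ there exist constants $\kappa_0$ and $C$, and a family of mean-zero functions $\{\omega_\kappa^\sharp\}_{\kappa_0\le\kappa<\infty}$ that is bounded in $C^l(\mathbb T^2)$ for every $l$, with the following property. Let $L=\log\kappa$ and $0\le\nu\le\kappa^{-2}$. If $\omega_0\in C^3$ has zero mean and $\|\omega_0-\omega^\sharp_\kappa\|_{C^1}\le L^{-17}$, then*

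$$
\int_0^{CL^5}\Phi_\kappa[\omega(t)]\,{\rm d}t\ge\kappa^{2-\eta}.
$$

We combine this with a scaling symmetry: if $\omega(t)$ solves (2.1) with viscosity $\nu$, then $a^{-1}\omega(t/a)$ solves it with viscosity $\nu/a$.

*Proof of the lower bounds in Theorem 2.1.* Define $\kappa_1\le\kappa$ by $\kappa_1^2=R^{1-\eta/2}$, and set $L=\log\kappa_1$. Let $\omega^\sharp$ be the function that Theorem 2.2 provides for $\kappa_1$, with $\eta/2$ in place of $\eta$. For a small fixed $\vartheta>0$, put

$$
N=L^\vartheta,\qquad M=L^{0.49},\qquad a=\min\Big\{1,\ \min_{|k|\le N}s_k\Big\}.
$$

We can choose $\vartheta<0.49$ so that, for large $L$,

$$
\log(1/a)\le L^{0.005},\qquad \sum_{|k|>M}|k|\,s_k\le\tfrac12\,aL^{-18}. \tag{2.6}
$$

Under (G.1) it suffices that $\vartheta\beta<\min\{0.005,\,0.49\alpha\}$. Under (G.2) the sum is at most $CM^{-37}=CL^{-18.13}$, so it suffices that $\vartheta\alpha<0.13$.

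Let $b_k$ be the Fourier coefficient of $\omega^\sharp$ if $|k|\le N$, and zero otherwise. The uniform smoothness of $\omega^\sharp$ implies that $\sum b_k{\rm e}^{ik\cdot z}$ is within $L^{-18}$ of $\omega^\sharp$ in $C^1$ for large $L$. With $\rho=aL^{-18}M^{-3}$, consider the event

$$
|s_k\zeta_k-ab_k|\le\rho\ \text{ for all }|k|\le M,\qquad\sum_{|k|>M}|k|\,s_k|\zeta_k|\le aL^{-18}. \tag{2.7}
$$

The last condition has probability at least $1/2$ by (2.6) and Markov's inequality. Each of the others confines $\zeta_k$ to a disc of radius at least $\rho/A$, whose center has modulus at most $|b_k|\le C$. By independence, (2.7) has probability at least

$$
\tfrac12(c\rho^2)^{CM^2}\ge\exp(-CL^{0.985})\ge\exp[-(\log R)^{0.99}].
$$

On this event $\|a^{-1}\omega_0-\omega^\sharp\|_{C^1}\le CL^{-18}\le L^{-17}$. Since $a=R^{-o(1)}$, we also have $\nu/a\le\kappa_1^{-2}$. Theorem 2.2 applies to $a^{-1}\omega(t/a)$ and gives

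$$
\int_0^{CL^5/a}\Phi_\kappa[\omega(t)]\,{\rm d}t\ge a\,\kappa_1^{2-\eta/2}\ge aR^{1-3\eta/4}.
$$

The upper limit of integration is $R^{o(1)}$, while $a$ and the probability of (2.7) are both $R^{-o(1)}$. Both lower bounds follow. ∎

**Example 2.3.** The same estimates apply to the worst-case problem of [15]. Fix $\nu=1$, and let $\Phi^*$ be the supremum of $\Phi$ over all times and all trajectories with initial palinstrophy $\Phi_0$. By (2.5) and Sobolev embedding, $\Phi^*\le\Phi_0+C\Phi_0^{3/2}$.

Conversely, choose $a$ so that $\Phi(a\omega^\sharp_\kappa)=\Phi_0$. Then $a\ge c\Phi_0^{1/2}$ uniformly in $\kappa$, so Theorem 2.2 applies after rescaling with $\kappa^2=c\Phi_0^{1/2}$. It gives $\Phi^*\ge ca^2\kappa^{2-\eta}L^{-5}$. Thus $\Phi^*=\Phi_0^{3/2+o(1)}$, the same exponent as for enstrophy in the Burgers equation [1]. ◁

## 3 Waves on a stable shear flow

### 3.1 Two neutral waves with nearly equal speeds

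Suppose that a mean-zero shear flow $(U(y),0)$ satisfies $U''=-gU$. Linearizing the Euler equations about it gives, for a streamfunction perturbation $\Psi$,

$$
\partial_t\theta+U\partial_x(\theta-g\Psi)=0,\qquad\theta=-\Delta\Psi. \tag{3.1}
$$

The following lemma, proved in Appendix A, provides a stable profile for which (3.1) has two traveling waves with a prescribed small difference in speed.

**Lemma 3.1.** *There exist an integer $m\ge1$ and $r\in(0,\frac12)$ with the following property. For every sufficiently small $d\ge0$ there are numbers $y_c$, $c_1$ and $c_2=c_1+d$, and smooth $2\pi$-periodic functions $U$, $g$, $\phi_1$, $\phi_2$, such that:*

*(i) $U$ has zero mean, $U''=-gU$, $g\ge0$, and $|g'|\le Cg^{3/4}$;*

*(ii) $\int g\phi^2\,{\rm d}y\le\frac34\int(\phi'^2+\phi^2)\,{\rm d}y$ for all periodic $\phi\in H^1$;*

*(iii) $U=c_1+y-y_c$ and $g=0$ when $|y-y_c|\le4r$;*

*(iv) for $j=1,2$ we have $|U-c_j|\ge c$ on the support of $g$, and*

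$$
-\phi_j''+j^2m^2\phi_j=\frac{gU}{U-c_j}\,\phi_j,\qquad\phi_j(y_c)=1, \tag{3.2}
$$

*where the right side is taken to be zero wherever $g=0$.*

*The constants, the speeds, and every $C^l$ norm of the four functions are bounded independently of $d$.*

Fix positive constants $\sigma$ and $\mu$, let $L$ be large, and let $0<T\le CL^5$. Set $\varepsilon=L^{-4}$ and apply the lemma with $d=\sigma\varepsilon/(2m)$. We will follow particles backward from time $T$, so we introduce

$$
q=-m[x+c_1(T-t)],\qquad p=\frac{m(y-y_c)}{\varepsilon},\qquad\tau=\varepsilon(T-t). \tag{3.3}
$$

Define

$$
\Psi=-\frac{\varepsilon^2}{m^2}\Big[\phi_1(y)\cos q+\frac\mu2\,\phi_2(y)\cos(2q-\sigma\tau)\Big],\qquad\theta=-\Delta\Psi,\qquad\omega^{\rm a}=-U'+\theta. \tag{3.4}
$$

Since $2q-\sigma\tau=-2m[x+c_2(T-t)]$, equation (3.2) shows that $\Psi$ solves (3.1). Lemma 3.1 also gives

$$
|\nabla\theta|\le CL^{-8}g^{1/2},\qquad\omega^{\rm a}=-1\ \text{ when }|y-y_c|\le4r. \tag{3.5}
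$$

### 3.2 Persistence of the waves

The waves have amplitude $L^{-8}$. We now show that near $y_c$ they describe the true velocity with a much smaller error.

Here and in section 5 we use the stochastic representation of solutions to (2.1). Given $t$ and a planar Brownian motion $W$, let

$$
{\rm d}X_s=-u(t-s,X_s)\,{\rm d}s+\sqrt{2\nu}\,{\rm d}W_s,\qquad X_0=z. \tag{3.6}
$$

Then $\omega(t,z)=\mathbb E_W\,\omega_0(X_t(z))$. For each path of $W$, the difference $X_s-\sqrt{2\nu}\,W_s$ solves an ODE with a divergence-free vector field, so the map $z\mapsto X_t(z)$ preserves area.

**Proposition 3.1.** *Let $\omega$ solve (2.1) with $0\le\nu\le{\rm e}^{-2L}$, and let $w=\omega-\omega^{\rm a}$ satisfy $\|w(0)\|_{C^1}\le CL^{-16}$. If $L$ is large enough, then*

$$
|Kw|+|\nabla Kw|\le CL^{-11}\qquad\text{for }0\le t\le T\text{ and }|y-y_c|\le r. \tag{3.7}
$$

*Proof.* Write $\chi=(-\Delta)^{-1}w$ and $v=K\theta+Kw$. Subtracting (3.1) from (2.1) gives

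$$
\partial_tw+U\partial_x(w-g\chi)+v\cdot\nabla w+v\cdot\nabla\theta=\nu\Delta w+\nu\Delta\omega^{\rm a}. \tag{3.8}
$$

The maximum principle for $\omega$ implies $\|w\|_\infty\le C$.

*Step 1: a weighted estimate.* Let $\gamma=L^{-10}$, and let $\tilde\chi$ be $\chi$ minus its average over $x$. Define

$$
\|w\|_*^2=\int\frac{w^2}{g+\gamma},\qquad\mathcal E=\|w\|_*^2-\|\nabla\tilde\chi\|_2^2,\qquad\Xi=\frac{w}{g+\gamma}-\tilde\chi .
$$

Lemma 3.1(ii) and the Poincaré inequality in $x$ give $\int(g+\gamma)\tilde\chi^2\le\frac45\|\nabla\tilde\chi\|_2^2$. Applying Cauchy–Schwarz to $\|\nabla\tilde\chi\|_2^2=\int w\tilde\chi$ then shows that

$$
\tfrac15\|w\|_*^2\le\mathcal E\le\|w\|_*^2 .
$$

Note also that $\|\chi\|_{H^1}\le C\|w\|_2\le C\|w\|_*$.

We have $\frac12\frac{\rm d}{{\rm d}t}\mathcal E=\int\Xi\,\partial_tw$, and we estimate the contributions from (3.8) in turn. Since $\partial_x(w-g\chi)=(g+\gamma)\partial_x\Xi+\gamma\partial_x\tilde\chi$, and since $U$ and $g$ are independent of $x$,

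$$
\Big|\int\Xi\,U\partial_x(w-g\chi)\Big|=\Big|\int\frac{\gamma\,Uw\,\partial_x\tilde\chi}{g+\gamma}\Big|\le C\gamma^{1/2}\|w\|_*^2 .
$$

Integration by parts and the bound $|g'|\le C\gamma^{-1/4}(g+\gamma)$ give

$$
\Big|\int\Xi\,v\cdot\nabla w\Big|\le\frac12\int\frac{|v_2g'|\,w^2}{(g+\gamma)^2}+\int|w\,v\cdot\nabla\tilde\chi|\le C\gamma^{-1/4}\|v\|_\infty\|w\|_*^2 .
$$

By (3.5),

$$
\Big|\int\Xi\,v\cdot\nabla\theta\Big|\le CL^{-8}\|v\|_\infty\|w\|_* .
$$

In the viscous terms we integrate by parts, discard $-\nu\int|\nabla w|^2/(g+\gamma)$, and use $\|w\|_2\le C$. This gives

$$
\nu\int\Xi\,(\Delta w+\Delta\omega^{\rm a})\le C\nu\gamma^{-3}\|w\|_2\le L^{-16}\|w\|_* .
$$

As long as $\|Kw\|_\infty\le L^{-8}$, which is true initially, we have $\|v\|_\infty\le CL^{-8}$ and hence

$$
\frac{{\rm d}\mathcal E}{{\rm d}t}\le CL^{-5}\mathcal E+CL^{-16}\mathcal E^{1/2}.
$$

Because $\mathcal E(0)^{1/2}\le CL^{-11}$ and $T\le CL^5$, Gronwall's inequality and Sobolev embedding yield

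$$
\|w\|_2\le CL^{-11},\qquad\|Kw\|_\infty\le C\|w\|_{11/5}\le C\|w\|_2^{10/11}\le CL^{-10}. \tag{3.9}
$$

This improves the assumed bound on $Kw$, so (3.9) holds on all of $[0,T]$.

*Step 2: pointwise estimates.* By (3.8) and (3.9), $|(\partial_t+u\cdot\nabla-\nu\Delta)w|\le CL^{-10}$. The maximum principle gives

$$
\|w\|_\infty\le CL^{-5}. \tag{3.10}
$$

A better bound holds near $y_c$. The vertical velocity is at most $CL^{-8}$, so it moves particles by at most $CL^{-3}$ in time $T$. A path of (3.6) that starts in $|y-y_c|\le2r$ therefore ends in $|y-y_c|\le4r$, except with probability $C\nu T$. In the larger strip $\omega_0=-1+O(L^{-16})$ by (3.5). Thus

$$
|w|\le CL^{-16}\qquad\text{when }|y-y_c|\le2r. \tag{3.11}
$$

*Step 3: the velocity gradient.* Splitting the singular integral for $\nabla Kw$ at distances $\ell$ and $r$, as in [6], gives for $0<\ell\le r$

$$
|\nabla Kw(z)|\le C\Big[\ell\,\|\nabla w\|_\infty+\log(1/\ell)\sup_{|z'-z|\le r}|w(z')|+\|w\|_2\Big]. \tag{3.12}
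$$

Let $\Gamma(t)=2+\|\nabla\omega(t)\|_\infty$, so that $\|\nabla w\|_\infty\le C\Gamma$. Taking $\ell=r/\Gamma$ and using (3.10), we find $\|\nabla u\|_\infty\le C+CL^{-5}\log\Gamma$. The maximum principle for $|\nabla\omega|$ gives

$$
\log\Gamma(t)\le C+\int_0^t\|\nabla u\|_\infty\,{\rm d}t' ,
$$

so $\log\Gamma\le CL^5$ on $[0,T]$ by Gronwall's inequality. Finally, apply (3.12) at points with $|y-y_c|\le r$, this time with $\ell=L^{-11}/\Gamma$. By (3.9) and (3.11), each of the three terms is at most $CL^{-11}$. ∎

## 4 Stretching in the critical layer

In the variables (3.3), backward particle paths near $y_c$ will be shown to satisfy

$$
\frac{{\rm d}q}{{\rm d}\tau}=p+f_1,\qquad\frac{{\rm d}p}{{\rm d}\tau}=-\sin q-\mu\sin(2q-\sigma\tau)+f_2, \tag{4.1}
$$

with a small remainder $f(\tau,q,p)$. It is not enough for our purposes that this system has a horseshoe, because the strongly stretched particles might occupy too little area. We need the number of branches $B$ to be nearly as large, on a logarithmic scale, as the maximum expansion $\Lambda$.

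**Proposition 4.1.** *For each $\eta'>0$ there exist positive constants $\sigma,\mu,P,\delta,c_0$, an integer $B\ge2$, and $\Lambda\in[B,B^{1+\eta'}]$ with the following property. Let $n\ge1$. Suppose that $f$ and $\nabla_{q,p}f$ are continuous, with $|f|+|\nabla_{q,p}f|\le\delta$ on $[0,nP]\times\mathbb R\times[-3,3]$. Let $Q(p_0)$ be the value of $q(nP)$ for the solution of (4.1) that starts from $(-\pi,p_0)$ at $\tau=0$. Then $[0,1]$ contains $B^n$ intervals with disjoint interiors, on each of which the solutions remain in $|p|<3$ and*

$$
|Q'|\le\Lambda^n/c_0,\qquad\max Q-\min Q\ge c_0. \tag{4.2}
$$

The proof uses the pendulum energy $H=\frac12p^2-1-\cos q$. The separatrix $H=0$, $p>0$ reaches the angle $q\in(-\pi,\pi)$ at time $S(q)=\log\tan\frac{q+\pi}{4}$. The associated Melnikov integral is

$$
\mathcal A(\sigma)=\int_{-\pi}^{\pi}{\rm e}^{i[2q-\sigma S(q)]}\,{\rm d}q ,
$$

which is real because $S$ is odd. In the variable $S$, it is the Fourier transform of a nonzero function that decays exponentially. It is therefore analytic with isolated zeros, and we only use values of $\sigma$ for which $\mathcal A(\sigma)\ne0$.

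For $P\in(4\pi/\sigma)\mathbb N$ set $\mu=3200\,{\rm e}^{-P}/|\mathcal A(\sigma)|$. When a solution crosses the $i$th section $q=(2i-1)\pi$ with $p>0$, we record its energy and crossing time through the coordinates

$$
\lambda=\log(32/H)-P,\qquad\xi=\tau-iP+\lambda/2 .
$$

If $f=0$, the passage map $(\xi,\lambda)\mapsto(\xi',\lambda')$ from one section to the next does not depend on $i$. Define

$$
G(\xi,\lambda)={\rm e}^{-\lambda}+100\,{\rm sgn}(\mathcal A)\sin\sigma\xi,\qquad D=\big\{|\xi|\le1,\ |\lambda|\le4,\ {\rm e}^{-3}\le G\le{\rm e}^3\big\}.
$$

The limit in the next lemma is the classical separatrix map [9, 24]. Appendix B gives a proof, since convergence of the derivatives is needed.

**Lemma 4.1.** *Fix $\sigma$ and let $f=0$. For large $P$ the passage map is defined near $D$, and $0<p<\frac52$ during each passage. As $P\to\infty$, the map and its first derivatives converge uniformly on $D$ to those of*

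$$
\lambda'=-\log G(\xi,\lambda),\qquad\xi'=\xi+\lambda'. \tag{4.3}
$$

*Proof of Proposition 4.1.* For $\sigma\ge1$, the derivative of (4.3) has norm at most $C_0\sigma$ on $D$, where $C_0\ge1$ is an absolute constant. Put $\Lambda=2C_0\sigma$ and $B=\lfloor\sigma/2\rfloor$, and fix $\sigma\ge15$ so large that $\Lambda\le B^{1+\eta'}$. Then fix $P$ so that the passage map with $f=0$ is within $1/20$ of (4.3) in $C^1(D)$.

The passages that start from $D$ form a compact family on which $p\ge p_*>0$. They meet the sections transversally, so the passage map depends continuously in $C^1$ on $f$ and $\nabla_{q,p}f$. No time derivative of $f$ is involved, because derivatives of a flow with respect to its initial and final times are expressed through the vector field and the spatial derivative of the flow. Extend $f$ outside $[0,nP]$ by its values at the endpoints. For small $\delta$, all the passage maps of (4.1) are then within $1/10$ of (4.3) in $C^1(D)$, and $p_*/2\le p<3$ during each passage. In particular, their derivatives have norm at most $\Lambda$.

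Call an interval of values of $p_0$ *admissible at level $i$* if

- its solutions cross sections $0,\dots,i-1$ at points of $D$;
- they reach section $i$ with $|\lambda_i|\le4$;
- the range of $\xi_i$ contains $[-1,1]$.

At section $0$ we have $\tau=0$ and $H=p_0^2/2$. The interval on which $|\lambda_0|\le2$ is therefore admissible at level $0$, and it lies in $[0,1]$ since $P$ is large.

Consider an interval that is admissible at level $i$. The segment $[-1,1]$ contains at least $B$ segments bounded by consecutive extrema of $\sin\sigma\xi$. For each of these, choose a parameter interval whose endpoints are mapped by $\xi_i$ to the two ends of the segment, and whose interior is mapped into the interior. The chosen intervals have disjoint interiors.

On each of them $G$ is negative at one end and exceeds $100$ at the other, because ${\rm e}^4<100$. Hence there is a subinterval on which $G$ stays in $[{\rm e}^{-3},{\rm e}^3]$ and takes the two extreme values at the ends. There $(\xi_i,\lambda_i)\in D$, so $|\lambda_{i+1}|\le3.1$. At the two ends, (4.3) gives $\xi_{i+1}\ge1.9$ and $\xi_{i+1}\le-1.9$. This subinterval is admissible at level $i+1$.

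By induction there are $B^n$ admissible intervals at level $n$ with disjoint interiors. On each, the derivative of $(\xi_n,\lambda_n)$ with respect to $p_0$ is at most $C\Lambda^n$. The last crossing time satisfies $\tau_n-nP=\xi_n-\lambda_n/2$. At the two ends this is within $0.15$ of $\xi_{n-1}\pm\frac32$, so its range contains $[-\frac14,\frac14]$.

Choose a subinterval on which $\tau_n$ stays in $[nP-t_*,nP]$ and attains both ends, where $t_*\le\frac14$ is small and fixed. Since ${\rm d}p/{\rm d}\tau$ is bounded, we may take $t_*$ and $\delta$ so small that ${\rm d}q/{\rm d}\tau\ge p_*/4$ and $|p|<3$ for a time $t_*$ after the crossing. Then $Q$ varies by at least $t_*p_*/4$ on this subinterval. Flowing for a time at most $t_*$ increases derivatives by at most a constant factor, so (4.2) holds. ∎

## 5 From stretching to palinstrophy

We can now prove Theorem 2.2. Apply Proposition 4.1 with $\eta'=\eta/9$. Given a large $\kappa$, let $n$ be the smallest integer with $B^n\ge\kappa^2$, and set

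$$
L=\log\kappa,\qquad\varepsilon=L^{-4},\qquad T=nP/\varepsilon\le CL^5 .
$$

With $\omega^{\rm a}$ given by (3.4), define

$$
\omega^\sharp_\kappa=\omega^{\rm a}(0)+L^{-16}\cos mx .
$$

These functions have zero mean and are uniformly smooth by Lemma 3.1. The last term supplies the vorticity variations that the waves will stretch. Let $\omega_0$ and $\nu$ be as in Theorem 2.2, so that Proposition 3.1 applies.

### 5.1 Separation of backward paths

Consider (3.6) with $t=T$, and let $F(z)=\omega_0(X_T(z))$. By Doob's inequality, the event

$$
\sup_{s\le T}\sqrt{2\nu}\,|W_s|\le\kappa^{-1/2} \tag{5.1}
$$

has probability at least $1-CT/\kappa\ge\frac12$. Fix a path satisfying (5.1). The process $Y_s=X_s-\sqrt{2\nu}\,W_s$ solves

$$
\frac{{\rm d}Y}{{\rm d}s}=-u\big(T-s,\,Y+\sqrt{2\nu}\,W_s\big).
$$

By (3.7), this vector field is within $CL^{-11}$ of $-K\omega^{\rm a}(T-s)$ in $C^1$ on the strip $|y-y_c|\le r/2$. In that strip $K\omega^{\rm a}=(c_1+y-y_c+\partial_y\Psi,\,-\partial_x\Psi)$. In the variables (3.3) the equation for $Y$ therefore becomes

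$$
\frac{{\rm d}q}{{\rm d}\tau}=p+O(\varepsilon)+O(\varepsilon^{-1}L^{-11}),\qquad\frac{{\rm d}p}{{\rm d}\tau}=-\phi_1\sin q-\mu\phi_2\sin(2q-\sigma\tau)+O(\varepsilon^{-2}L^{-11}).
$$

Here $\phi_j=\phi_j(y_c+\varepsilon p/m)=1+O(\varepsilon)$, and all errors are measured in $C^1$ on $|p|\le3$. This is (4.1) with $f=O(L^{-3})$.

Translating $q$ by a sufficiently small constant changes $f$ by at most $\delta/2$ in $C^1$. Proposition 4.1 thus applies on every vertical line whose coordinate $x$ lies in a certain interval of length $c$. Fix such a line. On each of its $B^n$ intervals, the paths end in the strip where $\omega^{\rm a}=-1$, so

$$
F=-1+L^{-16}\cos(Q+Q_0)+O(L^{-17}),
$$

where the phase $Q_0$ does not depend on $y$.

By (4.2), $\cos(Q+Q_0)$ varies by at least $c$ on each interval, and its derivative with respect to $y$ is at most $C\Lambda^n/\varepsilon$. Each interval therefore contains two subintervals, of length $c\varepsilon\Lambda^{-n}$ in $y$, such that the values of $F$ on one differ from those on the other by at least $cL^{-16}$.

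At least half of the $B^n$ intervals have length at most $\rho_0:=2B^{-n}\le2\kappa^{-2}$. Summing over these and integrating in $x$ gives

$$
\frac1{\rho_0}\int_0^{\rho_0}\|F(\cdot+\rho e_2)-F\|_2^2\,{\rm d}\rho\ \ge\ \frac{cB^n}{\rho_0}\,\varepsilon^2\Lambda^{-2n}L^{-32}\ \ge\ cL^{-40}\kappa^{-4\eta'}, \tag{5.2}
$$

where $e_2=(0,1)$. The last step uses $\Lambda\le B^{1+\eta'}$ and $B^n\le B\kappa^2$. Since (5.1) has probability at least $\frac12$, the bound (5.2) also holds in expectation.

### 5.2 Loss of enstrophy from low wavenumbers

Let $\Pi$ be the Fourier multiplier with symbol $\varphi(k/\kappa)$. Here $\varphi$ is smooth and radial, takes values in $[0,1]$, equals one on the disc of radius $\frac12$, and vanishes outside the unit disc.

Recall that $\mathbb E_WF=\omega(T)$, and that $\|F\|_2=\|\omega_0\|_2$ because $X_T$ preserves area. Since $\int\omega\,\Pi\omega\ge\|\Pi\omega\|_2^2$, we obtain

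$$
\mathbb E_W\|F-\Pi\omega(T)\|_2^2\le\|\omega_0\|_2^2-\|\Pi\omega(T)\|_2^2. \tag{5.3}
$$

For $\rho\le\rho_0$, the triangle inequality gives

$$
\|F(\cdot+\rho e_2)-F\|_2\le2\|F-\Pi\omega(T)\|_2+\rho\|\nabla\Pi\omega(T)\|_2\le2\|F-\Pi\omega(T)\|_2+C\kappa^{-1}.
$$

We also have $\|\omega_0\|_2^2-\|\Pi\omega_0\|_2^2\le C\kappa^{-2}$. Combining these facts with (5.2) and (5.3) shows that, for large $\kappa$,

$$
\|\Pi\omega_0\|_2^2-\|\Pi\omega(T)\|_2^2\ge cL^{-40}\kappa^{-4\eta'}. \tag{5.4}
$$

It remains to show that this loss requires palinstrophy at wavenumbers below $\kappa$. By (2.1),

$$
\frac12\frac{\rm d}{{\rm d}t}\|\Pi\omega\|_2^2=\int\nabla\Pi\omega\cdot\big[\Pi(u\omega)-u\,\Pi\omega\big]-\nu\|\nabla\Pi\omega\|_2^2 .
$$

The operator $\Pi$ is convolution over $\mathbb R^2$ with $\kappa^2J(\kappa\,\cdot)$ for a Schwartz function $J$. The bracket therefore equals

$$
\int_{\mathbb R^2}\kappa^2J(\kappa z')\,[u(z-z')-u(z)]\,\omega(z-z')\,{\rm d}z',
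$$

and its $L^2$ norm is at most $C\kappa^{-1}\|\nabla u\|_2\|\omega\|_\infty\le C\kappa^{-1}$. Likewise $\nu\|\nabla\Pi\omega\|_2\le C\kappa^{-1}$, because $\nu\le\kappa^{-2}$. Hence

$$
\Big|\frac{\rm d}{{\rm d}t}\|\Pi\omega\|_2^2\Big|\le C\kappa^{-1}\|\nabla\Pi\omega\|_2\le C\kappa^{-1}\Phi_\kappa(\omega)^{1/2}.
$$

Integrating in time, and using (5.4) with the Cauchy–Schwarz inequality, we conclude that

$$
\int_0^T\Phi_\kappa[\omega(t)]\,{\rm d}t\ge cL^{-85}\kappa^{2-8\eta'}\ge\kappa^{2-\eta}
$$

for large $\kappa$. This proves Theorem 2.2, and with it Theorem 2.1. ∎

## 6 Conclusions

For Gaussian ensembles on the square torus that satisfy (G.1) or (G.2), the peak of the mean palinstrophy below wavenumber $\kappa$ is $R^{1+o(1)}$, where $R=\min\{\kappa^2,\nu^{-1}\}$. Values of this size are reached within a time $R^{o(1)}$. These are the exponents of Batchelor's theory, obtained without forcing and from initial statistics that do not depend on viscosity. In particular, no auxiliary function can improve the averaged bound (2.3) by a power of $R$.

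Three questions remain open. First, the factor $R^{o(1)}$ leaves room for the logarithmic corrections proposed in [12, 23], and our estimates neither confirm nor exclude them. Second, the lower bound is proved using events whose probability tends to zero. They suffice to fix the exponent of the mean, but they do not show that a typical realization behaves in the same way. Third, the proof does not cover rough ensembles or those with finitely many active modes. The threshold $\alpha\ge40$ in (G.2) has not been optimized. Reaching all ensembles with finite mean palinstrophy would seem to require a stirring mechanism that tolerates much larger perturbations than Proposition 3.1 allows.

## Appendix A Proof of Lemma 3.1

The profile is a smoothed trapezoidal wave. Let $(a,b)$ range over a small closed disc $\mathcal D$ centered at the point where

$$
a=1-1/\sqrt2,\qquad{\rm e}^{-2b}=\sqrt2-1. \tag{A.1}
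$$

For large $m$, let $U_0$ be the $2\pi$-periodic function obtained from $\frac\pi2-|y|$, $|y|\le\pi$, by truncating it at the levels $\pm(\frac\pi2-\frac bm)$. Then $-U_0''$ consists of unit point masses at $\pm b/m$ and negative unit point masses at $\pm(\pi-b/m)$.

Let $U$ be the convolution of $U_0$ with an even mollifier that is supported in $[-\ell,\ell]$ and is the fourth power of a smooth function. We take $\ell$ small compared with $1/m$. Define $g=-U''/U$ near the four corners and $g=0$ elsewhere, and set

$$
y_c=-\frac{a+b}m,\qquad c_1=\frac\pi2-\frac{a+b}m,\qquad c_2=c_1+d .
$$

The function $g$ is the fourth power of a smooth function, and $U(y+\pi)=-U(y)$. This gives (i). Property (iii) holds with $4r=\min_{\mathcal D}a/(2m)$. The lower bound on $|U-c_j|$ in (iv) holds when $\ell$ and $d$ are small.

To prove (ii), note that $g$ has mass $4/\pi+O(1/m)$ within a distance $O(1/m)$ of each of the points $0$ and $\pi$, and vanishes elsewhere. Apply the elementary inequality

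$$
\phi(0)^2\le\coth\tfrac\pi2\int_0^{\pi/2}(\phi'^2+\phi^2)\,{\rm d}y
$$

on both sides of $0$ and on both sides of $\pi$. Since $H^1$ embeds in $C^{1/2}$, this yields

$$
\int g\phi^2\,{\rm d}y\le\Big[\frac2\pi\coth\frac\pi2+O(m^{-1/2})\Big]\int(\phi'^2+\phi^2)\,{\rm d}y .
$$

As $\frac2\pi\coth\frac\pi2<0.7$, property (ii) holds for large $m$.

It remains to choose $(a,b)$ so that (3.2) has periodic solutions. Let $\phi_1$ and $\phi_2$ solve the differential equations in (3.2), with $\phi_1=\sinh my$ and $\phi_2=\cosh2my$ near $y=0$. The coefficients are even about both $0$ and $\pi$, so these solutions are periodic if

$$
Z(a,b):=\big(2{\rm e}^{-m\pi}\phi_1(\pi),\ m^{-1}{\rm e}^{-2m\pi}\phi_2'(\pi)\big)=0 .
$$

For fixed $m$, let $\ell$ and $d$ tend to zero. Uniformly on $\mathcal D$, the solutions converge on $[0,\pi]$, as do their derivatives away from the corners. The limits are continuous and satisfy $\phi_j''=j^2m^2\phi_j$ between corners. The derivative $\phi_j'$ jumps by $-(m/a)\phi_j$ at $b/m$, and by at most $|\phi_j|$ in magnitude at $\pi-b/m$.

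Between these two corners, the limit of $\phi_j$ is a combination of ${\rm e}^{jmy}$ and ${\rm e}^{-jmy}$. The first jump condition shows that the coefficient of ${\rm e}^{jmy}$ is half the $j$th component of

$$
Z_0(a,b)=\Big(1-\frac{1-{\rm e}^{-2b}}{2a},\ \ 1-\frac{1+{\rm e}^{-4b}}{4a}\Big).
$$

The second jump changes $\phi_j'/m$ by only $O(|\phi_j|/m)$. Hence the limit of $Z$ is $Z_0+O(1/m)$.

The map $Z_0$ vanishes at (A.1). This zero is nondegenerate, because the curves $2a=1-{\rm e}^{-2b}$ and $4a=1+{\rm e}^{-4b}$ have slopes of opposite signs. Thus $Z_0$ has degree $\pm1$ on $\mathcal D$ if the disc is small. Fix $m$ large and then $\ell$ small. For all sufficiently small $d$, the continuous map $Z$ has the same degree, so it vanishes somewhere in $\mathcal D$.

Finally, at the center of $\mathcal D$ the limiting solutions are positive multiples of ${\rm e}^{-jmy}$ between the corners. Their values at $|y_c|$ are positive and independent of $m$. If $\mathcal D$, $\ell$ and $d$ are small, then $|\phi_j(y_c)|$ is bounded away from zero, and we may normalize so that $\phi_j(y_c)=1$. All bounds are uniform in $d$ because $m$ and $\ell$ are fixed. ∎

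## Appendix B Proof of Lemma 4.1

Write $H=\mu_1h$ with $\mu_1=32{\rm e}^{-P}$, so that $h={\rm e}^{-\lambda}$ on a section, and let $k_0=100/|\mathcal A|$. While $p>0$ we can use $q$ as the independent variable:

$$
\frac{{\rm d}h}{{\rm d}q}=-k_0\sin(2q-\sigma\tau),\qquad\frac{{\rm d}\tau}{{\rm d}q}=\frac1p,\qquad p=\Big(2\mu_1h+4\cos^2\frac q2\Big)^{1/2}. \tag{B.1}
$$

We start at $q=-\pi$ from a point of $D$. All limits below are taken as $P\to\infty$ and are uniform over $D$.

The function $h$ has Lipschitz constant $k_0$. It is therefore bounded, and it is at least ${\rm e}^{-4}/2$ in a fixed neighborhood of $-\pi$. For each $q_1<\pi$ and large $P$, the solution thus exists on $[-\pi,q_1]$ and satisfies $p\ge c(\sqrt{\mu_1}+q+\pi)$ there. Replacing $h$ by its initial value changes $\int p^{-1}{\rm d}q$ by at most

$$
C\int_{-\pi}^{q_1}\frac{\mu_1(q+\pi)}{(\sqrt{\mu_1}+q+\pi)^3}\,{\rm d}q\le C\sqrt{\mu_1}.
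$$

For constant $H\to0^+$, the integral of $p^{-1}$ from $-\pi$ to $q$ equals $\frac12\log(32/H)+S(q)+o(1)$. Consequently

$$
\tau(q)=\tfrac12P+\xi+S(q)+o(1) \tag{B.2}
$$

locally uniformly in $(-\pi,\pi)$.

Since $\sigma P/2\in2\pi\mathbb Z$, bounded convergence shows that $h(q_1)$ tends to

$$
{\rm e}^{-\lambda}-k_0\int_{-\pi}^{q_1}\sin[2q-\sigma S(q)-\sigma\xi]\,{\rm d}q .
$$

When $q_1=\pi$, this expression equals $G(\xi,\lambda)\ge{\rm e}^{-3}$. Taking $q_1$ close to $\pi$ and using the Lipschitz bound, we see that $h$ stays above a positive constant near $\pi$. The solution therefore reaches $q=\pi$, with $0<p<\frac52$ throughout, and $h(\pi)\to G$. Repeating the estimate of the passage time at this end gives $\tau(\pi)=P+\xi+\lambda'/2+o(1)$. This proves uniform convergence to (4.3).

For the derivatives, consider the variational equations of (B.1),

$$
\frac{{\rm d}\,\delta h}{{\rm d}q}=k_0\sigma\cos(2q-\sigma\tau)\,\delta\tau,\qquad\frac{{\rm d}\,\delta\tau}{{\rm d}q}=-\frac{\mu_1}{p^3}\,\delta h .
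$$

The coefficient $\mu_1p^{-3}$ tends to zero locally uniformly in $(-\pi,\pi)$. Rescaling the distance from either endpoint by $\sqrt{\mu_1}$ shows that it concentrates there with mass

$$
\int_0^\infty(2h+s^2)^{-3/2}\,{\rm d}s=\frac1{2h},
$$

where $h$ is the limiting value at that endpoint. In particular its integral is bounded. By Gronwall's inequality the variations are bounded, and so $\delta h$ is uniformly Lipschitz.

In the interior of $(-\pi,\pi)$, the variation $\delta\tau(q)$ therefore tends to the initial value of $\delta\tau-\delta h/(2h)$, which is $\delta\xi$. Integrating the first variational equation with the help of (B.2), and then adding the contribution of the second endpoint to $\delta\tau$, gives

$$
\delta h(\pi)\to\delta h(-\pi)+100\,{\rm sgn}(\mathcal A)\,\sigma\cos(\sigma\xi)\,\delta\xi,\qquad\delta\tau(\pi)-\tfrac12\delta\lambda'\to\delta\xi .
$$

Since $h(\pi)={\rm e}^{-\lambda'}$ and $\xi'=\tau(\pi)-P+\lambda'/2$, these are the linearizations of (4.3). ∎
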